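# Sharp iteration bounds for an active-set denoising method: all signals, and almost all images under differentiable regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic active-set method of Kärkkäinen, Majava and Mäkelä for image denoising is analysed without modification. Its finite termination was known in one dimension, and in two dimensions under an assumption whose validity was left open. For signals with $n$ samples, we prove that at most $\min\{n+1,\nu+2\}$ subproblems are solved, where $\nu$ is the number of nonzero differences of the solution. This holds for all data and all starting points, and includes BV regularization. For $n_1\times n_2$ images and differentiable regularizations, such as $|\nabla u|^s$ with $1<s\leqslant2$, the open assumption is proved for all data outside a closed null set. At most $n_1+n_2$ subproblems are then solved, for every starting point and every choice of the nonunique multipliers. The bounds $n+1$ and $n_1+n_2$ are both attained. Neither restriction in two dimensions can be removed: the method cycles at a nonoptimal image for some data in the differentiable case, and for an open set of data in the BV case.

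## 1. Introduction

Our purpose is to bound the number of iterations of the basic active-set method for image denoising, and to decide whether it always terminates for two-dimensional images. In iteration $k$, the method minimizes the cost functional under the constraint that the discrete gradient vanishes on an index set $J^k$. The minimizer $u^{k+1}$ and a Lagrange multiplier then determine $J^{k+1}$. Indices may both enter and leave the active set, and in two dimensions the multiplier need not be unique.

Methods of this type were introduced for bounded variation (BV) regularization by Ito and Kunisch [1] and developed by Kärkkäinen and Majava [2, 3]. The latter papers also contain monotone variants, which terminate because $J^k\subset J^{k+1}$ is enforced. Kärkkäinen, Majava and Mäkelä [4] extended the basic, nonmonotone method to the regularization $|\nabla u|^s$, $1<s\leqslant2$. Their theorem 4.1 gives finite termination provided that

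$$
J^k\neq J^{k+1}\quad\Longrightarrow\quad u^k\neq u^{k+1}\qquad(k\geqslant1). \tag{1}
$$

They verify (1) in one dimension and pose its validity in two dimensions as an open problem. Their argument shows that no active set is repeated before termination, so the resulting bound is exponential in the number of pixels.

We replace this conditional exponential bound by sharp ones. For a signal with $n$ samples, at most $n+1$ subproblems are solved, for all data and also in the BV case. For an $n_1\times n_2$ image and a differentiable regularization from the class of section 2, condition (1) holds for almost all data, and at most $n_1+n_2$ subproblems are solved. For square images this is twice the square root of the number of pixels. The result extends to any dimension. On the other hand, (1) does not hold for all two-dimensional data, however the multipliers are selected. Together these statements answer the question of [4].

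Several earlier ideas are related to the proofs. Comparison arguments for M-matrices are standard for active-set methods with one-sided constraints [5], and they give a linear iteration bound for the obstacle problem [6]. Han and Curtis [7] use the M-matrix structure of a one-dimensional dual problem in isotonic regression. They also give a cycling example for a different active-set method with second-order differences. These convergence proofs rest on monotonicity of the iterates, which is not available here. We compare instead the upper and lower envelopes of all future iterates. Charging each iteration to one index of the solution goes back at least to Clarkson [8], in a method that retains the constraints it has added. The exclusion of a null set of data follows the principle of generic nondegeneracy; see, e.g., [9]. Iteration counts governed by the removal of successive grid layers also occur for obstacle problems [10].

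Section 2 fixes the class of problems. Section 3 recalls the algorithm and proves the upper bounds. Section 4 shows that these bounds are attained and constructs the cycles.

## 2. Regularization functions and the discretized problem

Throughout the paper, the regularization function satisfies the following assumption.

**(A)** The function $\psi\in C^1[0,\infty)$ is convex, and $\psi'$ is positive and locally Lipschitz continuous on $(0,\infty)$.

Put $\gamma=\psi'(0)\geqslant0$ and $\Psi(x)=\psi(|x|)$ for $x\in\mathbb R^d$, where $|\cdot|$ is the Euclidean norm. Then

$$
\partial\Psi(x)=\{\psi'(|x|)\,x/|x|\}\quad\text{for }x\neq0,\qquad \partial\Psi(0)=\{\xi:|\xi|\leqslant\gamma\}.
$$

We call the regularization *differentiable* if $\gamma=0$. All formulations of [4] satisfy (A). The functions $\psi_s(t)=t^s/s$ for $1<s\leqslant2$, the function $\psi_\delta$ with $\psi_\delta'(t)=\min\{t/\delta,1\}$, and $\psi_\varepsilon(t)=\sqrt{t^2+\varepsilon}$ have $\gamma=0$. The BV function $\psi_1(t)=t$ has $\gamma=1$.

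Let $d\geqslant1$ and $n_1,\dots,n_d\geqslant2$. The grid $N=\prod_{l=1}^d\{1,\dots,n_l\}$ has $n=n_1\cdots n_d$ points and mesh sizes $h_l>0$. Grid functions $u\in\mathbb R^N$ are extended by zero outside $N$. We write $e_i$ for the grid function equal to one at $i$ and zero elsewhere, and $\hat l$ for the $l$th unit vector of $\mathbb Z^d$. The backward difference gradient is

$$
(Du)_i=\Big(\frac{u_i-u_{i-\hat l}}{h_l}\Big)_{l=1}^d\in\mathbb R^d,\qquad i\in N,
$$

and $K$ is the $(2d+1)$-point approximation of $-\Delta$ with homogeneous Dirichlet conditions. Given data $z\in\mathbb R^N$ and parameters $g>0$, $\mu\geqslant0$, the denoising problem is

$$
\min_{u\in\mathbb R^N}\ \mathcal J(u)=\frac12|u-z|^2+\frac\mu2u^TKu+g\sum_{i\in N}\Psi((Du)_i). \tag{2}
$$

Its unique solution is denoted by $u^*$.

For $u\in\mathbb R^N$ and $J\subset N$, define

$$
Z(u)=\{i\in N:(Du)_i=0\},\qquad V_J=\{u\in\mathbb R^N:J\subset Z(u)\}.
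$$

If $P_J$ sets the components outside $J$ to zero, then $V_J^\perp$ is the range of $D^TP_J$. Finally, let $\Lambda(u)_i=\nabla\Psi((Du)_i)$ for $i\notin Z(u)$ and $\Lambda(u)_i=0$ for $i\in Z(u)$, and put

$$
G(u)=u+\mu Ku+gD^T\Lambda(u).
$$

For each $Y\subset N$, the set $O_Y=\{u:Z(u)=Y\}$ is open in $V_Y$, and the restriction of $G$ to $O_Y$ is locally Lipschitz continuous by (A). If $\gamma=0$, then $G$ is continuous on all of $\mathbb R^N$.

## 3. Active-set method: description and iteration bounds

### 3.1. Description of the algorithm

The subproblem associated with an active set $J\subset N$ is

$$
\min\ \mathcal J(u)\qquad\text{subject to}\quad u\in V_J. \tag{3}
$$

**Proposition 3.1.** *Problem (3) has a unique solution $u_J=u_J(z)$, and the map $z\mapsto u_J(z)$ is odd and nonexpansive. A vector $u\in V_J$ equals $u_J$ if and only if there is $\lambda\in(\mathbb R^d)^N$ such that*

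$$
u-z+\mu Ku+gD^T\lambda=0,\qquad \lambda_i\in\partial\Psi((Du)_i)\quad\text{for all }i\notin J. \tag{4}
$$

**Proof.** The map $u_J(\cdot)$ is the proximal map of an even, proper, closed convex function. The terms of (2) with $i\in J$ are constant on $V_J$. Hence (4) follows from the sum and chain rules for subdifferentials and the description of $V_J^\perp$; see [11, sections 23 and 31]. □

Any $\lambda$ satisfying (4) with $u=u_J$ is called a *multiplier for $J$*. For $\psi=\psi_s$, $1<s\leqslant2$, the following is algorithm 4.1 of [4].

**Algorithm 3.1 (Basic active-set algorithm).**

*Step 1.* Choose $c>0$, $u^0\in\mathbb R^N$ and $\lambda^0\in(\mathbb R^d)^N$. Put $k=0$.

*Step 2.* Compute $J^k=\{i\in N:|\lambda_i^k+c(Du^k)_i|\leqslant\psi'(|(Du^k)_i|)\}$. If $k>1$ and $J^k=J^{k-1}$, stop and return $u^k$.

*Step 3.* Let $u^{k+1}=u_{J^k}$, and let $\lambda^{k+1}$ be any multiplier for $J^k$.

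*Step 4.* Increase $k$ by one and return to step 2.

We denote by $k_*$ the value of $k$ at termination, which is the number of subproblems solved. Every subset of $N$ can occur as $J^0$: take $u^0=0$ and choose $|\lambda_i^0|>\gamma$ exactly outside that subset.

The first lemma restates observations of [4, section 4.2] in the present setting.

**Lemma 3.1.** *For all $k\geqslant0$,*

$$
J^{k+1}=\{i\in Z(u^{k+1}):|\lambda_i^{k+1}|\leqslant\gamma\}. \tag{5}
$$

*If $J^{k+1}=J^k$, then $u^{k+1}=u^*$ and $J^{k+1}=Z(u^*)$.*

**Proof.** Let $x=(Du^{k+1})_i$. If $x\neq0$, then $i\notin J^k$, and (4) gives $|\lambda_i^{k+1}+cx|=\psi'(|x|)+c|x|$. Thus $i\notin J^{k+1}$. If $x=0$, the test in step 2 reads $|\lambda_i^{k+1}|\leqslant\gamma$. This proves (5).

If $J^{k+1}=J^k$, the inclusion in (4) therefore holds at every index. Hence $u^{k+1}=u_\emptyset=u^*$, and $|\lambda_i^{k+1}|\leqslant\gamma$ on all of $Z(u^*)$. □

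In particular, whenever the algorithm stops, it returns $u^*$.

### 3.2. Convergence analysis in one dimension

Let $d=1$ and $h=h_1$. Then $D$ is invertible, so multipliers are unique, and $K=D^TD+h^{-2}e_ne_n^T$. Define

$$
M=\mathrm{Id}+\mu h^{-2}e_ne_n^T,\qquad A=DM^{-1}D^T,\qquad b=DM^{-1}z.
$$

Since $M$ is a positive diagonal matrix, $A$ is symmetric positive definite and its off-diagonal entries are nonpositive.

For $k\geqslant1$, put $x^k=Du^k$ and $p^k=g\lambda^k+\mu x^k$. The equation in (4) becomes $Mu^k+D^Tp^k=z$, and hence

$$
Ap^k+x^k=b,\qquad p_i^k\in g\,\partial\Psi(x_i^k)+\mu x_i^k\quad\text{for }i\notin J^{k-1}. \tag{6}
$$

In this subsection, we ignore the stopping test and continue the sequence indefinitely. The next lemma shows that, until the iterates become constant, each active set contains an index which never becomes active again.

**Lemma 3.2.** *Let $m\geqslant0$ and $S=\bigcup_{k>m}J^k$. If $J^m\subset S$, then $u^k$, $\lambda^k$ and $J^k$ are independent of $k$ for $k>m$.*

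**Proof.** The vector $p^k$ is determined by $J^{k-1}$, so it takes only finitely many values. Define

$$
\overline p_i=\max_{k>m}p_i^k,\qquad \underline p_i=\min_{k>m}p_i^k,\qquad w=\overline p-\underline p\geqslant0.
$$

Fix an index $i$ with $w_i>0$. Let $k,k'>m$ be any iterations with $p_i^k=\overline p_i$ and $p_i^{k'}=\underline p_i$. The vectors $\overline p-p^k$ and $p^{k'}-\underline p$ are nonnegative and vanish at $i$. By the sign pattern of $A$,

$$
(A\overline p)_i\leqslant(Ap^k)_i,\qquad (A\underline p)_i\geqslant(Ap^{k'})_i.
$$

Subtracting and using (6), we obtain

$$
(Aw)_i\leqslant x_i^{k'}-x_i^k. \tag{7}
$$

We show that $k$ and $k'$ can be chosen so that the right-hand side is nonpositive.

Suppose first that $i\notin S$. Since $J^m\subset S$, the index $i$ belongs neither to $J^{k-1}$ nor to $J^{k'-1}$. The inclusion in (6) therefore holds at both iterations. The map $t\mapsto g\,\partial\Psi(t)+\mu t$ is monotone and $p_i^k>p_i^{k'}$, so $x_i^k\geqslant x_i^{k'}$.

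Suppose next that $i\in J^q$ for some $q>m$. By (5), $x_i^q=0$ and $|p_i^q|\leqslant g\gamma$. If $x_i^k<0$, then $i\notin J^{k-1}$, and (6) gives

$$
\overline p_i=p_i^k\leqslant-g\gamma\leqslant p_i^q.
$$

In that case the maximum is also attained at $q$, and we replace $k$ by $q$. Thus we may assume $x_i^k\geqslant0$. Similarly, if $x_i^{k'}>0$, then $\underline p_i\geqslant g\gamma\geqslant p_i^q$, and we replace $k'$ by $q$. Thus we may also assume $x_i^{k'}\leqslant0$.

In both cases (7) gives $(Aw)_i\leqslant0$. Consequently $w^TAw\leqslant0$, and so $w=0$. Hence $p^k$ is constant for $k>m$. By (6), so are $x^k$, $u^k$ and $\lambda^k$, and therefore $J^k$. □

**Theorem 3.1.** *Let $d=1$, let $\psi$ satisfy (A), and let $\nu$ be the number of nonzero components of $Du^*$. For all $z$, $g>0$, $\mu\geqslant0$ and every starting point, algorithm 3.1 returns $u^*$, and*

$$
k_*\leqslant\min\{n+1,\ \nu+2\}.
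$$

**Proof.** The sets $S_m=\bigcup_{k\geqslant m}J^k$ decrease with $m$. Let $m$ be the first index with $S_m=S_{m+1}$. Then $S_m$ has at most $n-m$ elements.

Since $J^m\subset S_{m+1}$, lemma 3.2 gives $J^{m+1}=J^{m+2}=S_m$. Thus $k_*\leqslant m+2$. By lemma 3.1, $S_m=Z(u^*)$, which has $n-\nu$ elements. Hence $m\leqslant\nu$, and $k_*\leqslant\nu+2$.

If $m<n$, we also have $k_*\leqslant n+1$. If $m=n$, then $S_n=\emptyset$. In that case $J^n=J^{n+1}=\emptyset$, and again $k_*\leqslant n+1$. □

For BV regularization, $\nu$ counts the jumps of the restored signal, including a possible jump at the left boundary. The bound $\nu+2$ depends on the mesh only through this number.

### 3.3. Convergence analysis in two and more dimensions

In this subsection $\gamma=0$. Condition (4) then takes the form

$$
z-G(u)=gD^TP_J\lambda,\qquad \lambda_i=\Lambda(u)_i\quad\text{for }i\notin J. \tag{8}
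$$

We exclude those data for which two different feasible subspaces give the same minimizer:

$$
E=\{z\in\mathbb R^N:\ u_J(z)=u_{J'}(z)\text{ for some }J,J'\subset N\text{ with }V_J\neq V_{J'}\}.
$$

This set depends on the grid and on $\psi$, $g$ and $\mu$. It does not depend on $c$, on the starting point or on the choice of multipliers.

**Lemma 3.3.** *The set $E$ is closed and has Lebesgue measure zero.*

**Proof.** There are finitely many maps $u_J(\cdot)$, and they are continuous. Hence $E$ is closed.

Let $z\in E$, with $u=u_J(z)=u_{J'}(z)$ and $V_J\neq V_{J'}$. Put $Y=Z(u)$. Then $V_Y\subset V_J\cap V_{J'}$. After exchanging $J$ and $J'$ if necessary, we have $\dim V_Y<\dim V_J$. By (8), $z$ lies in the image of

$$
O_Y\times V_J^\perp\to\mathbb R^N,\qquad (v,r)\mapsto G(v)+r.
$$

This map is locally Lipschitz continuous. Its domain is open in a space of dimension $\dim V_Y+n-\dim V_J\leqslant n-1$, so its image is a null set. Only finitely many pairs $(Y,J)$ occur. □

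Outside $E$, the algorithm has a description that does not involve the data. Define the *closure* of $J$ by

$$
\overline J=\{i\in N:(Dv)_i=0\text{ for all }v\in V_J\},
$$

so that $J\subset\overline J$ and $V_{\overline J}=V_J$. Call a subset $R\subset J$ *spanning* if $V_R=V_J$.

**Lemma 3.4.** *Let $z\notin E$ and $J^k=J$. For every multiplier $\lambda$ for $J$, the set $R=\{j\in J:\lambda_j\neq0\}$ is spanning, and the choice $\lambda^{k+1}=\lambda$ gives*

$$
J^{k+1}=\overline J\setminus R. \tag{9}
$$

*Conversely, every spanning subset of $J$ arises in this way from some multiplier.*

**Proof.** Put $u=u_J$ and $Y=Z(u)\supset\overline J$. Since $u\in V_Y\subset V_J$, we have $u=u_Y$. As $z\notin E$, this implies $V_Y=V_J$, and therefore

$$
Z(u_J)=\overline J. \tag{10}
$$

By (8), $\lambda$ vanishes on $\overline J\setminus J$. Thus (5) gives (9). The pair $(u,\lambda)$ also satisfies (4) with $R$ in place of $J$. Hence $u_R=u_J$, and so $V_R=V_J$.

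Conversely, let $R\subset J$ be spanning. Since $V_R^\perp=V_J^\perp$, the affine space

$$
\mathcal A=\{\kappa:\ \kappa=P_R\kappa,\ \ gD^T\kappa=z-G(u)\}
$$

is nonempty. For each $\kappa\in\mathcal A$, the vector $\Lambda(u)+\kappa$ is a multiplier for $J$.

For $j\in R$, let $\mathcal A_j=\{\kappa\in\mathcal A:\kappa_j=0\}$. If $\mathcal A_j\neq\emptyset$, then $R\setminus\{j\}$ contains a spanning set by the first part, and so it is spanning. Any prescribed value of $\kappa_j$ can then be completed to an element of $\mathcal A$. Thus each $\mathcal A_j$ is empty or a proper affine subspace of $\mathcal A$. Finitely many such sets cannot cover $\mathcal A$, so some $\kappa\in\mathcal A$ is nonzero at every $j\in R$. □

We now use the one-sided form of the stencil. Define the *height* of an index and its largest possible value by

$$
H(i)=1+\sum_{l=1}^d(i_l-1),\qquad L=1+\sum_{l=1}^d(n_l-1).
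$$

Let $H(J)=\max_{i\in J}H(i)$, with $H(\emptyset)=0$.

**Lemma 3.5.** *Let $J\neq\emptyset$, and let $i$ have maximal height in $\overline J$. Then $e_i\in V_{\overline J\setminus\{i\}}$ and $e_i\notin V_J$. In particular, $i$ belongs to every spanning subset of $J$.*

**Proof.** The vector $De_i$ is nonzero at $i$. Its other nonzero components have indices $i+\hat l$. These have height $H(i)+1$ and so lie outside $\overline J$. This proves the first statement. If $R\subset J$ does not contain $i$, then $e_i\in V_R\setminus V_J$, and $R$ is not spanning. □

**Theorem 3.2.** *Let $\psi$ satisfy (A) with $\gamma=0$, and let $z$ lie outside the closed null set $E$. For every starting point and every choice of multipliers, condition (1) holds, algorithm 3.1 returns $u^*$, and*

$$
k_*\leqslant L+1=n_1+\dots+n_d-d+2.
$$

*In two dimensions, $k_*\leqslant n_1+n_2$.*

**Proof.** Suppose that $J^k\neq\emptyset$. By lemmas 3.4 and 3.5, every index $i$ of maximal height in $\overline{J^k}$ belongs to $J^k$, and $J^{k+1}\subset\overline{J^k}\setminus\{i\}$. Hence

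$$
H(J^{k+1})<H(J^k). \tag{11}
$$

Moreover, $e_i\in V_{J^{k+1}}\setminus V_{J^k}$. Since $z\notin E$, it follows that $u^{k+2}\neq u^{k+1}$.

The closure of the empty set is empty, because $(De_i)_i\neq0$ for all $i$. Thus $J^k=\emptyset$ implies $J^{k+1}=\emptyset$. Since $H(J^0)\leqslant L$, we obtain $J^L=J^{L+1}=\emptyset$, unless the algorithm has already stopped. Hence $k_*\leqslant L+1$, and the output is $u^*$ by lemma 3.1.

Finally, let $k\geqslant1$ and $J^k\neq J^{k+1}$. Then $J^{k-1}\neq\emptyset$, and the first paragraph gives $u^{k+1}\neq u^k$. This is (1). □

If the noise has a joint density, as in the Gaussian and uniform models of [4], then $z\notin E$ with probability one. The starting point and the multipliers may depend on $z$ in any way. Although the proof uses exact zeros, the bound also survives small errors in step 3.

**Corollary 3.1.** *Under the assumptions of theorem 3.2, there is $\eta>0$, depending on the problem and on $c$, with the following property. Suppose that step 3 always returns a pair within distance $\eta$ of $(u_{J^k},\lambda)$ for some multiplier $\lambda$ for $J^k$. Then $k_*\leqslant L+1$ and $|u^{k_*}-u^*|\leqslant\eta$.*

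**Proof.** Put $\chi_i(u,\lambda)=|\lambda_i+c(Du)_i|-\psi'(|(Du)_i|)$. Fix $J$, and let $\lambda$ range over the multipliers for $J$.

If $i\notin\overline J$, then $\chi_i(u_J,\lambda)=c|(Du_J)_i|>0$ by (10). If $i$ has maximal height in $\overline J$, then $\chi_i(u_J,\lambda)=|\lambda_i|$. By (8), the possible values of $\lambda_i$ form an affine subspace of $\mathbb R^d$. By lemmas 3.4 and 3.5, this subspace does not contain zero, so it has positive distance from zero.

There are finitely many pairs $(J,i)$, so all these values of $\chi_i$ have a common positive lower bound. Furthermore, $\chi_i$ is Lipschitz continuous in $\lambda$, and continuous in $u$ uniformly in $\lambda$. For small $\eta$, the values therefore remain positive after the perturbation.

Thus (11) still holds for $J^k\neq\emptyset$, and $J^k=\emptyset$ still implies $J^{k+1}=\emptyset$. The bound follows. The last subproblem has an empty active set, so its exact solution is $u^*$. □

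**Remark 3.1.** The results of this subsection hold, with the same proofs, if the first two terms of (2) are replaced by $f(u)-z^Tu$, where $f$ is strongly convex and $\nabla f$ is locally Lipschitz continuous. One takes $G(u)=\nabla f(u)+gD^T\Lambda(u)$. The maps $u_J(\cdot)$ remain continuous by strong convexity.

## 4. Worst-case examples

In this section, we first show that the bounds $n+1$ and $L+1$ are attained. We then show that theorem 3.2 fails if either $z\notin E$ or $\gamma=0$ is dropped.

### 4.1. Longest runs in one dimension

We use the Borsuk–Ulam theorem in the following form [12]: every odd continuous map from the unit sphere of $\mathbb R^n$ to $\mathbb R^{n-1}$ has a zero.

**Theorem 4.1.** *Let $d=1$, and fix the grid and a function $\psi$ satisfying (A). If $g>0$ and $\mu\geqslant0$ are sufficiently small, there are data and a starting point for which $k_*=n+1$.*

**Proof.** By proposition 3.1 and the Borsuk–Ulam theorem, for all $g$ and $\mu$ there is $z$ with $|z|=1$ and

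$$
(Du_{\{j\}}(z))_{j+1}=0,\qquad j=1,\dots,n-1. \tag{12}
$$

We claim that, for small $g$ and $\mu$ and for each $j\in N$, the active set $\{j\}$ is followed by $\{j+1\}\cap N$. The run starting from $J^0=\{1\}$ is then $\{1\},\{2\},\dots,\{n\},\emptyset$. Hence $k_*\geqslant n+1$, and theorem 3.1 gives equality.

Suppose that the claim fails along a sequence $(g,\mu)\to(0,0)$. After passing to a subsequence, $z\to\tilde z$ with $|\tilde z|=1$. Let $\Pi_j$ be the orthogonal projection onto $V_{\{j\}}$, and let $\lambda$ be the multiplier for $\{j\}$. Since $|u_{\{j\}}|\leqslant1$, the components $\lambda_i$, $i\neq j$, remain bounded. Applying $\Pi_j$ to (4) eliminates $\lambda_j$ and shows that $u_{\{j\}}(z)\to\Pi_j\tilde z$.

Put $y=D\tilde z$. The projection $\Pi_1$ sets the first sample to zero. It thus replaces $y_1$ by zero and $y_2$ by $y_1+y_2$. For $j\geqslant2$, the projection $\Pi_j$ averages samples $j-1$ and $j$. It replaces $y_j$ by zero and adds $y_j/2$ to the adjacent differences. Passing to the limit in (12), we obtain

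$$
y_2=-y_1,\qquad y_{j+1}=-y_j/2\quad(2\leqslant j<n).
$$

Since $\tilde z\neq0$, all $y_j$ are nonzero. Also $y_{j-1}+y_j/2\neq0$ for $j\geqslant2$, because $|y_{j-1}|\geqslant|y_j|$. Hence $Z(\Pi_j\tilde z)=\{j,j+1\}\cap N$. By convergence and (12), eventually

$$
Z(u_{\{j\}}(z))=\{j,j+1\}\cap N.
$$

Finally, $gD^T\lambda\to\tilde z-\Pi_j\tilde z\neq0$, so $|\lambda_j|\to\infty$. For $j<n$, we have $|\lambda_{j+1}|\leqslant\gamma$ by (4) and (12). Thus (5) shows that the claim eventually holds for every $j$, a contradiction. □

### 4.2. Longest runs in two and more dimensions

For $d\geqslant2$, the bound of theorem 3.2 is attained for every image to which it applies. Its order cannot be improved by any rule for selecting multipliers.

**Theorem 4.2.** *Let $d\geqslant2$, let $\psi$ satisfy (A) with $\gamma=0$, and let $z\notin E$.*

*(i) For the starting point $u^0=0$, $\lambda^0=0$, there is a choice of multipliers with $k_*=L+1$.*

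*(ii) There is a starting point for which $k_*\geqslant1+\frac12\max_ln_l$ for every choice of multipliers.*

**Proof.** By (11), the algorithm can stop at $k$ only if $J^{k-1}=\emptyset$. For $1\leqslant l\leqslant d$ and $1\leqslant a\leqslant n_l$, put

$$
B_{l,a}=\{i\in N:i_1=\dots=i_{l-1}=1,\ i_l\leqslant a\},\qquad C_{l,a}=\{i\in B_{l,a}:a-i_l\text{ is even}\}.
$$

Let $v\in V_{C_{l,a}}$, and choose a direction $l'\neq l$. A backward path in direction $l'$ from a point of $C_{l,a}$ stays in $C_{l,a}$ until it leaves the grid. Hence $v=0$ on $C_{l,a}$. The differences in direction $l$ then give $v=0$ on $B_{l,a}$. Conversely, $v=0$ on $B_{l,a}$ implies $Dv=0$ there. Thus

$$
V_{C_{l,a}}=V_{B_{l,a}}=\{v:v=0\text{ on }B_{l,a}\}. \tag{13}
$$

Testing with $e_i$, $i\notin B_{l,a}$, shows that $B_{l,a}$ equals its own closure.

(i) If $C_{l,a}\subset J\subset B_{l,a}$, then $\overline J=B_{l,a}$ and $C_{l,a}$ is a spanning subset of $J$. For $a\geqslant2$, lemma 3.4 therefore allows the next active set to be

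$$
B_{l,a}\setminus C_{l,a}=C_{l,a-1}.
$$

Hence we can pass from $B_{l,n_l}$ to $C_{l,1}$ in $n_l-1$ iterations. We have $J^0=N=B_{1,n_1}$, and $C_{l,1}=B_{l+1,n_{l+1}}$ for $l<d$. Treating the directions in turn gives $J^{L-1}=C_{d,1}=\{(1,\dots,1)\}\neq\emptyset$. Thus $k_*=L+1$.

(ii) Assume that $n_1=\max_ln_l$, and start from $J^0=C_{1,n_1}$. We show by induction that, for $0\leqslant k<n_1/2$, the sets $J^k$ and $C_{1,n_1-k}$ agree on $\{i:i_1>k\}$.

Suppose that this holds for $k$, and that $k+1<n_1/2$. Then $J^k$, and hence its closure, is contained in $B_{1,n_1-k}$. The argument for (13) shows that every $v\in V_{J^k}$ vanishes for $k<i_1\leqslant n_1-k$. Thus $\overline{J^k}$ agrees with $B_{1,n_1-k}$ on $\{i:i_1>k+1\}$.

Let $i\in J^k$ with $i_1>k+1$, and put $j=i-\hat1$. The vector $De_j$ is nonzero at $i$. Its other nonzero components have first coordinate $i_1-1$, and no such index lies in $J^k$. Hence $i$ belongs to every spanning subset of $J^k$. Now (9) completes the induction.

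In particular, $J^k\neq\emptyset$ for $k<n_1/2$, and so $k_*-1\geqslant n_1/2$. □

### 4.3. Cycling in two dimensions

Let $d=2$ and $n_1,n_2\geqslant3$. We abbreviate the index $(1,2)$ by $12$, and so on. Put

$$
Q=\{11,12,21,22\},\qquad T=\{11,12,21\},\qquad r=e_{12}-e_{21}.
$$

A set $J$ is said to be of *type I* if $J\setminus\{11\}=\{12,21\}$, and of *type II* if $J\setminus\{11\}=\{22\}$. Both types force $v_{12}=v_{21}$ for $v\in V_J$, so that $r\in V_J^\perp$. In the cycles below, the algorithm keeps exchanging these two descriptions of the same constraint.

**Lemma 4.1.** *Suppose that $Z(u)=Q$ and*

$$
z=G(u)+tr+gD^T\kappa,
$$

*where $\kappa=P_Q\kappa$, $|\kappa_j|\leqslant\gamma$ for all $j$, and $t>6g\gamma/\min\{h_1,h_2\}$. If $J^0$ is of type I, then for every choice of multipliers the active sets alternate between types I and II, and $u^k=u\neq u^*$ for all $k\geqslant1$.*

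**Proof.** Let $J$ be of either type. Choose $\kappa'=P_J\kappa'$ with $gD^T\kappa'=tr$. Then $u$ and $\Lambda(u)+\kappa+\kappa'$ satisfy (4), so $u_J=u$.

Now let $J$ be any subset of $Q$ with $u_J=u$, and let $\lambda$ be any multiplier for $J$. Since $\lambda=\Lambda(u)$ outside $Q$,

$$
gD^T(P_Q\lambda-\kappa)=tr.
$$

Component $12$ of the left-hand side is a sum of three terms. Two involve the entries of $\lambda_{12}-\kappa_{12}$, and the third involves the first entry of $\lambda_{22}-\kappa_{22}$. If $|\lambda_{12}|\leqslant\gamma$ and $|\lambda_{22}|\leqslant\gamma$, each term has modulus at most $2g\gamma/\min\{h_1,h_2\}$. This contradicts the assumption on $t$. The same argument applies to component $21$, so

$$
\max\{|\lambda_{12}|,|\lambda_{22}|\}>\gamma,\qquad \max\{|\lambda_{21}|,|\lambda_{22}|\}>\gamma. \tag{14}
$$

On $Q\setminus J$, we have $|\lambda_i|\leqslant\gamma$ by (4). Hence (5) and (14) show that type I is followed by type II, and type II by type I. If $u=u^*$, we could take $J=\emptyset$, which contradicts (14). □

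**Theorem 4.3.** *Let $d=2$, $n_1,n_2\geqslant3$, $g>0$ and $\mu\geqslant0$, and let $\psi$ satisfy (A).*

*(i) If $\gamma=0$, there are data $z$ for which algorithm 3.1, started from $u^0=z$ and $\lambda^0=\Lambda(z)$, never stops.*

*(ii) If $\gamma>0$, there is a nonempty open set of data for which algorithm 3.1, started with $J^0=T$, never stops.*

*In both cases this holds for every choice of multipliers, and $u^1=u^2=\dots\neq u^*$. In particular, (1) fails.*

**Proof.** For $|\alpha|,|\beta|<1$, let $u^{\alpha,\beta}$ equal zero on $Q$, $\alpha$ at $13$, $\beta$ at $31$, and $(-1)^{i_1+i_2}$ at every other $i\in N$. If $\alpha\beta\neq0$, then $Z(u^{\alpha,\beta})=Q$.

(i) For any $v$, we can write

$$
G(v)_i=v_i+\sum_{j\sim i}\omega_{ij}(v_i-v_j),
$$

where the sum runs over the four lattice neighbours of $i$. The coefficients depend on $v$ and are nonnegative. By (A), $\omega_{ij}>0$ whenever $j\in N$ and $v_j\neq v_i$.

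Take $v=u^{0,0}$. After multiplication by $(-1)^{i_1+i_2}$, every term in this formula is nonnegative. Moreover, each $i\notin T$ has a neighbour in $N$ with a different value. Since $G$ is continuous, it follows that

$$
(-1)^{i_1+i_2}G(u^{\alpha,\beta})_i>0\qquad\text{for all }i\in N\setminus T, \tag{15}
$$

provided that $|\alpha|$ and $|\beta|$ are small.

Next, $G(u^{\alpha,\beta})_{11}=0$. The component $G(u^{\alpha,\beta})_{12}$ is a continuous function of $\alpha$ alone, which vanishes at zero and is negative for $\alpha>0$. Likewise, $G(u^{\alpha,\beta})_{21}$ is a continuous function of $\beta$ alone, which vanishes at zero and is positive for $\beta<0$. By the intermediate value theorem, there are arbitrarily small $\alpha>0>\beta$ such that $u=u^{\alpha,\beta}$ satisfies

$$
t:=G(u)_{21}=-G(u)_{12}>0.
$$

Put $z=G(u)+tr$. Then $z=0$ on $T$, and $z$ has the strictly alternating signs (15) elsewhere. Hence $Z(z)=T$. The given starting point yields $J^0=Z(z)=T$, and lemma 4.1 applies with $\kappa=0$.

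(ii) Fix $u$ with $Z(u)=Q$ and $t>6g\gamma/\min\{h_1,h_2\}$. Put $z^0=G(u)+tr$. Since $r\in V_Q^\perp$, proposition 3.1 gives $u_Q(z^0)=u$. By continuity, $Z(u_Q(z))=Q$ for all $z$ near $z^0$. For such $z$, condition (4) shows that

$$
\rho(z)=z-G(u_Q(z))-tr\in V_Q^\perp.
$$

Since $G$ is continuous on $O_Q$, we have $\rho(z)\to0$ as $z\to z^0$. The linear map $gD^TP_Q$ has range $V_Q^\perp$. Hence, for all $z$ in a neighbourhood of $z^0$, we can write $\rho(z)=gD^T\kappa$ with $\kappa=P_Q\kappa$ and $|\kappa_j|\leqslant\gamma$. Lemma 4.1, applied to $u_Q(z)$, completes the proof. □

The starting point in (i) is the two-dimensional form of the one used in the experiments of [4], apart from the safeguard against division by zero used there.

### 4.4. Comparison of formulations

Table 1 collects the results for the regularization functions of section 2.

**Table 1.** Number of subproblems solved by algorithm 3.1.

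| Grid | Regularization | Data | Worst case |
|---|---|---|---|
| $n$ | BV or differentiable | All | At most $n+1$, attained for small $g,\mu$ |
| $n_1\times n_2$ | Differentiable | Each $z\notin E$ | Exactly $n_1+n_2$ |
| $n_1\times n_2$, $n_l\geqslant3$ | Differentiable | Some $z\in E$ | No termination |
| $n_1\times n_2$, $n_l\geqslant3$ | BV | An open set | No termination |

In one dimension, the same bound holds for all formulations. In two dimensions, there is a threshold at $s=1$: the data that admit a nonterminating run form a null set for every $1<s\leqslant2$, but contain an open set for $s=1$.

The bounds count subproblems, not arithmetic operations. In the setting of theorem 3.2, the last subproblem is (2) itself. Corollary 3.1 covers sufficiently accurate inner solves, but not the implementation in [4] that takes a single inner step. For $d\geqslant2$, we do not know whether terminating runs have polynomial length when $\gamma>0$ or $z\in E$.
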